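# Minimax Excess Risk for Multi-Task Learning with a Shared Preprocessor

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When several tasks are learned through a shared preprocessor, there are two unknowns: the preprocessor, and the linear rule, or *head*, that each task applies to its output. Upper bounds with one term for each go back to Baxter [3]. Maurer [9] obtained dimension-free bounds for Hilbert-Schmidt preprocessors. Tewari [16] studied the excess risk in that model using local Rademacher averages, and sought to express it through the spectra of the individual tasks. Later upper bounds cover trace norm constraints [4, 10, 20] and nonlinear preprocessors [11, 18]. Matching lower bounds are known for recovering a low-dimensional subspace under regular designs [5, 14], and a VC dimension governs distribution-free classification [1]. We know of no earlier result that identifies the two costs, from above and below, for arbitrary input distributions and heads of unbounded dimension.

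We give such a result for binary labels and the square loss. The preprocessor is a feature map from an arbitrary bounded class, followed by any operator in the Hilbert-Schmidt unit ball. The input distributions are arbitrary but known, and the regression functions belong to the model.

- Let $\varepsilon$ be the larger of the worst-case minimax risks when the preprocessor is revealed and when the heads are revealed. With nothing revealed, the minimax risk lies between $\varepsilon$ and $C\varepsilon\ln(e/\varepsilon)$, where $C$ is universal (Theorem 5). The logarithm is necessary (Proposition 7).
- At the price of two more logarithms, the revealed heads can be taken to split the tasks into groups with identical predictors (Theorem 9).
- In the linear model of [9, 16], this leads to a formula in the covariance operators. It gives the minimax risk, when that is at least the reciprocal of the total sample size, up to the square root of a logarithm (Theorem 12).

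Theorem 6 is a version of the first statement for unknown input distributions and arbitrary labels. The results are statistical, and we make no claims about running time.

There are $m$ tasks on a measurable space $\mathcal X$. Task $l$ has input distribution $P_l$, labels in $\{+1,-1\}$ and regression function $\eta_l(x)=\mathbb E[y^l\mid x^l=x]$. We observe $n$ examples $(x_i^l,y_i^l)$ from each task, and all $N=mn$ examples are independent. For a tuple $f=(f_1,\dots,f_m)$ of functions, put

$$\|f\|^2=\frac1m\sum_{l=1}^m\mathbb E f_l(x^l)^2,\qquad R(f)=\frac1m\sum_{l=1}^m\mathbb E\big(f_l(x^l)-y^l\big)^2 .$$

The empirical versions are $\|f\|_n^2$ and $\hat R(f)$. The excess risk is $R(f)-R(\eta)=\|f-\eta\|^2$.

Let $H=\ell_2$, with norm $|\cdot|$ and standard basis $(e_i)$. Let $\Phi$ be any nonempty set of measurable maps from $\mathcal X$ to the unit ball of $H$. The class $\mathcal F$ consists of the tuples

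$$f_l(x)=\langle\varphi(x),Tv_l\rangle,\qquad \varphi\in\Phi,\quad \|T\|_{HS}\le1,\quad |v_l|\le 1 .$$

All predictions lie in $[-1,1]$. By polar decomposition, requiring $T$ to be symmetric would give the same class. Taking $\Phi=\{\mathrm{id}\}$ gives the model of [9, 16] for the whole Hilbert-Schmidt unit ball. Other choices of $\Phi$ give shared subspaces, learned kernels or deep networks.

The minimax excess risk of a class $\mathcal G$ is

$$\mathcal E(\mathcal G)=\inf_{\hat f}\ \sup_{\eta\in\mathcal G}\ \mathbb E\|\hat f-\eta\|^2 .$$

The learner may be randomized, may use $P_1,\dots,P_m$, and need not return a member of $\mathcal G$. Let $\mathcal F_{\varphi,T}$ be the subclass of $\mathcal F$ with $(\varphi,T)$ fixed, and $\mathcal F^{\mathbf v}$ the subclass with $\mathbf v=(v_1,\dots,v_m)$ fixed. Define

$$\varepsilon_{\rm head}=\sup_{\varphi,T}\mathcal E(\mathcal F_{\varphi,T}),\qquad \varepsilon_{\rm pre}=\sup_{\mathbf v}\mathcal E(\mathcal F^{\mathbf v}),\qquad \varepsilon_{\rm grp}=\sup_{\mathbf v\in\{e_1,e_2,\dots\}^m}\mathcal E(\mathcal F^{\mathbf v}).$$

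In the last problem the tasks form known groups. All tasks in group $i$ use the predictor $\langle\varphi,u_i\rangle$, and $\sum_i|u_i|^2\le1$.

We write $C,c$ for positive universal constants that may change from line to line. We put $L=L(\varepsilon)=\ln(e/\varepsilon)$, and read $\varepsilon L^j$ as $0$ when $\varepsilon=0$.

## 2 Results for Minimax Excess Risk

The first two lemmas are standard in substance (see [17, 19] and [2]). We include proofs because our examples are not identically distributed.

**Lemma 1.** *Let $\mathcal G$ consist of tuples with values in $[-1,1]$, and suppose $s\mathcal G\subseteq\mathcal G$ for $0\le s\le1$.*

*(a) If $g^1,\dots,g^q$ are orthogonal and $\sum_js_jg^j\in\mathcal G$ for all $s\in[-1,1]^q$, then $\sum_j\min(1,N\|g^j\|^2)\le CN\mathcal E(\mathcal G)$.*

*(b) If $\max(\mathcal E(\mathcal G),1/N)\le\varepsilon\le1$, then $\mathcal G$ has an $8\sqrt\varepsilon$-net with at most $\exp(CN\varepsilon L)$ elements.*

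*Proof.* If $\eta,\eta'$ are bounded by $1/2$, the Kullback-Leibler divergence between the laws of the data is at most $\frac43N\|\eta-\eta'\|^2$. For (a), apply Assouad's lemma to the tuples $\sum_j\pm s_jg^j$ with $s_j=\frac12\min\big(1,(N\|g^j\|^2)^{-1/2}\big)$. Neighbours have divergence at most $4/3$.

For (b), let $\delta\ge8\sqrt\varepsilon$ and take $q$ points of $\mathcal G$ that are $\delta$-separated and lie in a ball of radius $2\delta$. Multiply them by $4\sqrt\varepsilon/\delta\le1/2$. They are now $4\sqrt\varepsilon$-separated, so a learner with risk at most $2\varepsilon$ identifies the true one with probability at least $1/2$. Their divergences are at most $CN\varepsilon$, so Fano's inequality gives $\ln q\le CN\varepsilon$. Thus halving the radius of a net multiplies its size by at most $e^{CN\varepsilon}$. At most $CL$ halvings are needed. □

**Lemma 2.** *Given tuples $f^1,\dots,f^q$ with values in $[-1,1]$, there is a learner that does not use $P_1,\dots,P_m$ and satisfies, for every $\eta$,*

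$$\mathbb ER(\hat f)\le\min_jR(f^j)+C\ln(2q)/N .$$

*Proof.* Let $f^*$ minimize $R$ and $f^i$ minimize $\hat R$ on the list. Choose $j$ to minimize $\hat R\big((f^i+f^j)/2\big)+\frac18\|f^i-f^j\|_n^2$, and put $\hat f=(f^i+f^j)/2$. Comparing $f^j$ with $f^*$ and using the parallelogram law,

$$\hat R(\hat f)-\hat R(f^*)\le-\tfrac18\big(\|f^i-f^*\|_n^2+\|f^i-f^j\|_n^2\big)\le-\tfrac1{10}\|\hat f-f^*\|_n^2 .$$

For each of the at most $q^2$ midpoints $g$, the quantity $\hat R(g)-\hat R(f^*)+\frac1{10}\|g-f^*\|_n^2$ is an average of $N$ independent terms, bounded by $5|g_l(x_i^l)-f_l^*(x_i^l)|$. By Bernstein's inequality, with probability at least $1-e^{-x}$ none of these averages falls below its mean by more than $\frac1{10}\|g-f^*\|^2+C(x+\ln q)/N$. On this event $R(\hat f)-R(f^*)\le C(x+\ln q)/N$. Integrate over $x$. □

For a positive trace class operator $M$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, define

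$$h(M)=\max_{j\ge1}\min(j,\lambda_j),\qquad \tau_d(M)=\sum_{j\ge d}\lambda_j .$$

Given $(\varphi,T)$, put $M_l=n\,\mathbb E[T^*\varphi(x^l)\otimes T^*\varphi(x^l)]$. Then $\operatorname{tr}M_l\le n$ and $N\|f\|^2=\sum_l\langle M_lv_l,v_l\rangle$.

Let $G_1,G_2,\dots$ be independent random matrices, where $G_d$ has infinitely many rows, $d$ columns, and independent centered Gaussian entries of variance $1/d$. For a Hilbert-Schmidt operator $A$, the product $AG_d$ is well defined and $\mathbb E\|AG_d\|_{HS}^2=\|A\|_{HS}^2$.

The sketch $TG_d$ will be used twice. The error it makes in reproducing task $l$ is controlled by $\tau_d(M_l)/d$. If that quantity is large, then the sketch is itself a preprocessor whose heads are hard to learn. We prove the second fact first.

**Lemma 3.** *(a) We have $c\,N\varepsilon_{\rm head}\le\sup_{\varphi,T}\sum_lh(M_l)\le CN\varepsilon_{\rm head}$.*

*(b) For every $(\varphi,T)$ and every set $\mathcal D$ of $J$ positive integers, the numbers*

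$$\beta_l=\max_{d\in\mathcal D}\ \min\Big(d,\frac{\tau_d(M_l)}{Jd}\Big)$$

*satisfy $\sum_l\beta_l\le CN\varepsilon_{\rm head}$.*

*Proof.* (a) Let $j_l$ attain $h(M_l)$. Take heads $v_l=j_l^{-1/2}\sum_{i\le j_l}s_{li}u_{li}$, where the $u_{li}$ are leading unit eigenvectors of $M_l$ and $|s_{li}|\le1$. Lemma 1(a) gives the second inequality.

For the first, let $j$ be the number of indices $i$ with $\lambda_i(M_l)\ge i$. Then $j\le h(M_l)$ and $\lambda_{j+1}(M_l)\le h(M_l)$. Take an orthonormal basis in $L_2(P_l)$ of the span of $\langle\varphi,Tu_{li}\rangle$, $i\le j$, and estimate the coefficients of $\eta_l$ by sample averages. The expected squared error is at most $(j+\lambda_{j+1}(M_l))/n$.

(b) Suppose $\tau=\tau_d(M_l)>0$. The matrix $\Gamma=d\,G_d^*M_lG_d$ is the Gram matrix of $d$ independent Gaussian vectors with covariance $M_l$. The number $1/(\Gamma^{-1})_{ii}$ is the squared distance from the $i$th vector to the span of the others. Given the others, it has the form $\sum_j\mu_j\xi_j^2$ with standard normal $\xi_j$, $\mu_j\ge0$ and $\sum_j\mu_j\ge\tau$. Jensen's inequality, first for $x^{1/4}$ and then for $x^{-1/4}$, gives

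$$\mathbb E\operatorname{tr}\Gamma^{-1/4}\le\sum_{i=1}^d\mathbb E\big[(\Gamma^{-1})_{ii}\big]^{1/4}\le d\,\tau^{-1/4}\,\mathbb E|\xi_1|^{-1/2}.$$

Hence $\lambda_{\lceil d/2\rceil}(\Gamma)\ge c\tau$ with probability at least $1/2$.

Form $T'$ by placing the blocks $J^{-1/2}TG_d$, $d\in\mathcal D$, side by side, and let $M_l'$ correspond to $(\varphi,T')$. The diagonal blocks of $M_l'$ are $G_d^*M_lG_d/J$, so interlacing gives $\mathbb Eh(M_l')\ge c\beta_l$. Since $h(sM)\le s\,h(M)$ for $s\ge1$, part (a) gives

$$\sum_lh(M_l')\le CN\varepsilon_{\rm head}\max(1,\|T'\|_{HS}^2).$$

Take expectations and use $\mathbb E\|T'\|_{HS}^2\le1$. □

We now assign a dimension to each task. Fix $(\varphi,T)$ and suppose $\max(\varepsilon_{\rm head},1/N)\le\varepsilon\le1$. Let $\mathcal D=\{1,2,4,\dots\}\cap[n\varepsilon,2n]$, so that $J\le2L$. Since $\beta_l\le\sqrt n$, there is a least $d_l\in\mathcal D$ with $d_l>\beta_l$.

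Call task $l$ *idle* if $n\varepsilon<1$ and $\beta_l<1$, and *active* otherwise. An idle task has $d_l=1$, and an active task has $d_l\le2\max(n\varepsilon,\beta_l)$. Therefore

$$\frac{\tau_{d_l}(M_l)}{d_l}\le J\beta_l,\qquad \sum_l\beta_l\le CN\varepsilon,\qquad\sum_{l\text{ active}}d_l\le CN\varepsilon. \tag{1}$$

The next lemma replaces the heads by a member of a short list that is fixed in advance. Its interpolation step is the one used in randomized low-rank approximation [6].

**Lemma 4.** *Let $1/N\le\varepsilon\le1$. There are a number $K\in[1,C\sqrt L]$ and a list $\mathcal L$ of at most $\exp(CN\varepsilon L)$ tuples of heads, both depending only on $m,n,\varepsilon$, with the following property. Suppose that $\varepsilon_{\rm head}\le\varepsilon$, that $f\in\mathcal F$, and that either $\eta=f$ or $\varepsilon\ge1/n$. Then for some $\mathbf v'\in\mathcal L$ and $g\in\mathcal F^{\mathbf v'}$,*

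$$\|Kg-\eta\|^2\le\|f-\eta\|^2+C\varepsilon L .$$

*Proof.* Let $f$ be given by $(\varphi,T,\mathbf v)$. For an active task, let $\Pi_l$ be the orthogonal projection onto the span of $v_l$, the vector $T^*\mathbb E[(f_l-\eta_l)(x^l)\varphi(x^l)]$, and the leading $d_l-1$ eigenvectors of $M_l$. Its rank is at most $d_l+1$.

For $d\ge4d_l$, let $u\in\mathbb R^d$ be the least-norm solution of $\Pi_lG_du=v_l$. The formula for the mean of an inverse Wishart matrix gives

$$\mathbb E|u|^2=\frac{d\,|v_l|^2}{d-\operatorname{rank}\Pi_l-1}\le4,$$

so $|u|>4$ with probability at most $1/4$. Try the first $\lceil L\rceil$ of the values $d=4d_l,8d_l,16d_l,\dots$ in turn. Let $s_l$ be the first for which $|u|\le4$, let $u_l$ be that solution, and put $f_l'=\langle\varphi,TG_{s_l}u_l\rangle$. If all trials fail, or if the task is idle, put $s_l=0$, $u_l=0$ and $f'_l=0$. The trials of an active task are independent. So $\mathbb Es_l\le8d_l$, and they all fail with probability at most $4^{-L}\le\varepsilon$.

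We bound the increase in the squared $L_2(P_l)$ distance to $\eta_l$ when $f_l'$ replaces $f_l$.

- After a success, $f_l'-f_l=\langle\varphi,T\Pi_l^\perp G_{s_l}u_l\rangle$. By the choice of $\Pi_l$ this is orthogonal to $f_l-\eta_l$, so the increase is its squared norm. The pair $(s_l,u_l)$ depends only on the matrices $\Pi_lG_d$, which are independent of the matrices $\Pi_l^\perp G_d$. The conditional mean of the increase is thus at most $|u_l|^2\tau_{d_l}(M_l)/(ns_l)\le4J\beta_l/n$.
- If all trials fail, the increase is at most $1$.
- Idle tasks occur only when $\eta=f$. For them the increase is at most $\operatorname{tr}M_l/n\le J\beta_l/n$.

By (1), it follows that $\|f'-\eta\|^2\le\|f-\eta\|^2+\Delta$ with $\Delta\ge0$ and $\mathbb E\Delta\le C\varepsilon L$.

The values of $d$ that can be tried are powers of two, and there are at most $3L$ of them. Let $T'$ act as $TG_d$ on the coordinates $d,\dots,2d-1$ for each such $d$, and as zero elsewhere. By Markov's inequality there is a realization with

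$$\|T'\|_{HS}^2\le12L,\qquad\sum_ls_l\le k:=\lceil CN\varepsilon\rceil,\qquad\Delta\le C\varepsilon L .$$

Put $K=4\sqrt{12L}$. Then $f'/K$ belongs to $\mathcal F$, with operator $T'/\sqrt{12L}$ and heads $u_l/4$ placed in their blocks.

Fix in advance an $\varepsilon$-net of size at most $(3/\varepsilon)^d$ in the unit ball of each block of dimension $d$, and round the heads to these nets. This moves $f'$ by at most $K\varepsilon$ pointwise. Since $\|f'-\eta\|\le C$, it adds at most $C\varepsilon L$ to $\|f'-\eta\|^2$. Let $\mathcal L$ contain all rounded tuples with $\sum_ls_l\le k$. There are at most $\binom{m+k}{k}(3/\varepsilon)^k\le\exp(CkL)$ of them, because $m/k\le1/\varepsilon$. □

**Theorem 5.** *For all $m,n,\Phi$ and $P_1,\dots,P_m$, the number $\varepsilon=\max(\varepsilon_{\rm head},\varepsilon_{\rm pre})$ satisfies*

$$\varepsilon\le\mathcal E(\mathcal F)\le C\varepsilon\ln(e/\varepsilon).$$

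*Proof.* The lower bound holds because $\mathcal F_{\varphi,T}$ and $\mathcal F^{\mathbf v}$ are subclasses of $\mathcal F$.

If $N\varepsilon<c$, Lemma 3(a) gives $h(M_l)<1$, and hence $h(M_l)=\lambda_1(M_l)$, for all $\varphi,T,l$. Every $f\in\mathcal F$ then has $\|f\|^2\le\sum_lh(M_l)/N\le C\varepsilon$, and the zero predictor suffices.

Otherwise we may replace $\varepsilon$ by $\max(\varepsilon,1/N)$. For each $\mathbf v'\in\mathcal L$, take the net of $\mathcal F^{\mathbf v'}$ from Lemma 1(b), multiply it by $K$, and clip to $[-1,1]$. This gives at most $\exp(CN\varepsilon L)$ tuples. By Lemma 4, every $\eta\in\mathcal F$ is within squared distance $C\varepsilon L+CK^2\varepsilon\le C\varepsilon L$ of one of them. Apply Lemma 2. □

The list $\mathcal L$ does not depend on the distributions. This lets us also treat excess risk over the best member of the class, which is the quantity studied in [16]. Fix any nonempty family $\mathcal P$ of tuples $(P_1,\dots,P_m)$, and put

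$$\mathcal E_n^*(\mathcal G)=\inf_{\hat f}\ \sup_{\mathcal P,\ \eta}\Big(\mathbb ER(\hat f)-\inf_{g\in\mathcal G}R(g)\Big).$$

Here $\eta$ is unrestricted, there are $n$ examples per task, and the learner is not told which member of $\mathcal P$ generates the inputs.

**Theorem 6.** *Let $\varepsilon$ be the largest of $1/n$, $\sup_{\varphi,T}\mathcal E_n^*(\mathcal F_{\varphi,T})$ and $\sup_{\mathbf v}\mathcal E_n^*(\mathcal F^{\mathbf v})$. Then*

$$\varepsilon\le\max\big(\mathcal E_n^*(\mathcal F),1/n\big)\qquad\text{and}\qquad\mathcal E_{2n}^*(\mathcal F)\le C\varepsilon\ln(e/\varepsilon).$$

*Proof.* The first inequality is again inclusion. For the second, note that $\varepsilon_{\rm head}\le\varepsilon\le1$ for every member of $\mathcal P$, so Lemma 4 applies.

In the first half of each sample, flip each label independently with probability $(1-1/K)/2$. The regression function becomes $\eta/K$. For every $\mathbf v'\in\mathcal L$, run on these data a learner for $\mathcal F^{\mathbf v'}$ whose worst-case excess risk is at most $2\varepsilon$, and call its output $\hat g_{\mathbf v'}$. For any $f\in\mathcal F$, the pair $\mathbf v',g$ from Lemma 4 satisfies

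$$\mathbb E\|K\hat g_{\mathbf v'}-\eta\|^2\le\|Kg-\eta\|^2+2K^2\varepsilon\le\|f-\eta\|^2+C\varepsilon L .$$

Clip the tuples $K\hat g_{\mathbf v'}$ to $[-1,1]$ and apply Lemma 2 on the second half of the data. □

The logarithm in Theorem 5 is attained.

**Proposition 7.** *For all sufficiently large $n$ and all $m\ge n$, there are $\Phi$ and $P_1,\dots,P_m$ with $\max(\varepsilon_{\rm head},\varepsilon_{\rm pre})\le C/n$ and $\mathcal E(\mathcal F)\ge c\ln n/n$.*

*Proof.* Let $q=\lceil n^{1/4}\rceil$ and $\delta^2=(\ln q)/n$, so that $q\delta\le1$. The input of task $l$ is $(l,z)$ with $z$ uniform on $\{\pm1\}^q$. For $1\le i\le q$ put

$$g_i(z)=\frac{1+\delta z_i}4,\qquad t_i=\frac12+\frac i{2q}.$$

Let $\Phi$ consist of the maps $\varphi(l,z)=t_{i_l}g_{i_l}(z)e_1$, for all choices of $i_1,\dots,i_m$. Each $M_l$ has rank at most one, so $\varepsilon_{\rm head}\le C/n$ by Lemma 3(a).

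Unknown heads can cancel the factors $t_i$. Indeed, $T=e_1\otimes e_1$ and $v_l=e_1/(2t_{i_l})$ give $\eta_l=g_{i_l}/2$. Let the $i_l$ be independent and uniform. Within a task, the $q$ alternatives are at squared distance $\delta^2/32$ and have divergences at most $(\ln q)/24$. Fano's inequality in each task gives $\mathcal E(\mathcal F)\ge c\delta^2$.

Now fix $\mathbf v$. Then $\eta_l=\alpha_l^*t_{i_l}g_{i_l}$ with $\alpha_l^*=\langle T^*e_1,v_l\rangle$. The set of possible $\alpha^*\in\mathbb R^m$ has Gaussian width at most $\sqrt m$. By Sudakov's inequality [7] it has a $\sqrt{m/n}$-net of size at most $e^{Cn}$.

Let $\bar y_l$ be the mean label in the first half of sample $l$. For each $\alpha$ in the net, form a candidate whose $l$th entry is $\alpha_lt_ig_i$, with $i$ minimizing $|\bar y_l-\alpha_lt_i/4|$. Since $q\delta\le1$, we have $|t_ig_i-t_jg_j|\le2|t_i-t_j|$ pointwise. The candidate therefore differs from $\eta_l$ by at most $C(|\bar y_l-\mathbb E\bar y_l|+|\alpha_l-\alpha_l^*|)$. For the $\alpha$ nearest to $\alpha^*$, its expected excess risk is at most $C/n$. Lemma 2 on the second half adds at most $C/m\le C/n$. □

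We turn to the reduction from arbitrary heads to groups. It rests on an inequality for mutual information.

Let $B=(B_1,\dots,B_m)$ be a random tuple of linear maps from $\mathbb R^p$ to Euclidean spaces, taking finitely many values. A *query* $(l,u)$ is answered by $B_lu+\xi$, with a fresh standard Gaussian vector $\xi$ each time. Lists of queries may be random, but are always drawn independently of $B$. Let $I(\mathcal Q\mid\mathcal Q')$ be the mutual information between $B$ and the answers to $\mathcal Q$, given the answers to $\mathcal Q'$. It is computed for fixed lists and then averaged.

Answers are independent given $B$. So $I(\mathcal Q\mid\mathcal Q')$ equals $I(\mathcal Q)$ minus the mutual information between the two sets of answers. It can therefore only increase when the answers to $\mathcal Q'$ are replaced by a function of them. We call this *monotonicity*. With the chain rule, it shows that $I(\mathcal Q\mid\mathcal Q')$ is subadditive in $\mathcal Q$. The idea of conditioning on a few random observations, used twice below, comes from [13, 15].

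**Lemma 8.** *Let $\gamma_1,\dots,\gamma_r$ be standard Gaussian in $\mathbb R^p$ and $\chi(1),\dots,\chi(m)$ uniform on $\{1,\dots,r\}$, all independent. Let $w_l=\sum_i\alpha_{li}\gamma_i$, where the unit vectors $\alpha_l\in\mathbb R^r$ may depend on the $\gamma_i$ and on each other. If each $w_l$ is standard Gaussian, then*

$$I\big((l,w_l)_{l\le m}\big)\le6\,I\big((l,\gamma_{\chi(l)})_{l\le m}\big).$$

*Proof.* Write $\mathcal A$ for the list on the right and $\kappa=I(\mathcal A)$. The chain rule over $l$ and monotonicity give

$$\frac1r\sum_{l,i}I\big((l,\gamma_i)\mid\mathcal A\big)\le\kappa .$$

Let $\mathcal B$ contain each query $(l,\gamma_i)$ with probability $1/r$, the index pairs being selected independently of the $\gamma_i$ and of $\chi$. By subadditivity,

$$I(\mathcal B)\le I(\mathcal A)+I(\mathcal B\mid\mathcal A)\le2\kappa. \tag{2}$$

Let $\Lambda$ contain each task independently with probability $1/r$, and let $\gamma$ be a further standard Gaussian vector. Let $\mathcal Q$ consist of $r$ independent copies of the list $\Lambda\times\{\gamma\}$. We take $\Lambda,\gamma,\mathcal Q$ independent of each other and of all earlier variables. By (2), $I(\mathcal Q)\le2\kappa$. The chain rule, first over the copies and then over the tasks, gives with monotonicity

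$$2\kappa\ge r\,I(\Lambda\times\{\gamma\}\mid\mathcal Q)\ge\sum_lI\big((l,\gamma)\mid\Lambda\times\{\gamma\},\mathcal Q\big). \tag{3}$$

Now take $\mathcal B=\Lambda\times\{\gamma_1,\dots,\gamma_r\}$, which satisfies (2). Since $|\alpha_l|=1$, combining its answers with the coefficients $\alpha_{li}$ produces correctly distributed answers to $\Lambda\times\{w_l\}$. Hence

$$I\big((l,w_l)\mid\mathcal B,\mathcal Q\big)\le I\big((l,w_l)\mid\Lambda\times\{w_l\},\mathcal Q\big).$$

The right side is the $l$th term of (3), because $(w_l,\Lambda,\mathcal Q)$ and $(\gamma,\Lambda,\mathcal Q)$ have the same law. Therefore $I((l,w_l)_l)\le I(\mathcal B)+I(\mathcal Q)+2\kappa\le6\kappa$. □

**Theorem 9.** *For all $m,n,\Phi$ and $P_1,\dots,P_m$,*

$$\varepsilon_{\rm grp}\le\varepsilon_{\rm pre}\le C\varepsilon_{\rm grp}\ln^2(e/\varepsilon_{\rm grp}).$$

*Proof.* Only the upper bound needs proof. If $N\varepsilon_{\rm grp}<c$, Lemma 1(a) for a single group gives $\|(\langle\varphi,u\rangle)_l\|^2\le C\varepsilon_{\rm grp}|u|^2$ for all $\varphi,u$. Since $f_l^2\le\sum_i\langle\varphi,Te_i\rangle^2$, the zero predictor then suffices. Otherwise put $\varepsilon=\max(\varepsilon_{\rm grp},1/N)$ and

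$$k=N\varepsilon,\qquad J=\lceil\log_2(1/\varepsilon)\rceil,\qquad s=9(J+1).$$

Fix $\mathbf v$. Let $(\varphi,T)$ be uniform on a finite set of pairs in which every $T$ uses only the first $p$ coordinates. We may then regard the $v_l$ as vectors in $\mathbb R^p$. Put $B_lu=\sqrt n\langle\varphi,Tu\rangle$. These maps take values in finite-dimensional subspaces of $L_2(P_l)$, and $\|B_l\|_{HS}^2\le n$. We claim that

$$I\big(B;\ (B_lv_l+\sqrt2\,\xi_l)_l\big)\le CkL^2. \tag{4}$$

We first bound the quantity $\kappa$ of Lemma 8 for the maps $\sqrt{s/r}\,B_l$. The noiseless answers are $\sqrt{sn}\,f_l$, where $f_l=\langle\varphi,u_{\chi(l)}\rangle$ and $u_i=T\gamma_i/\sqrt r$. Let $\rho$ be the least positive integer with $\rho^2\ge\sum_i|u_i|^2$. Then $\mathbb E\rho^2\le4$, so the entropy of $\rho$ is at most $C$. The tuple $f/\rho$ lies in the group class defined by $\chi$. Let $g$ be a nearest point of the net that Lemma 1(b) gives for this class. The information in the answers is at most the entropy of $(\rho,g)$ plus $\frac12sN\,\mathbb E\|f-\rho g\|^2$. Hence, for every $r$,

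$$\kappa\le CkL. \tag{5}$$

Next we approximate the heads by sums of vectors to which Lemma 8 applies. Take independent standard Gaussian vectors $\gamma_1,\dots,\gamma_{2^J}$, and put

$$X_{li}=\sqrt{\pi/2}\,|v_l|\operatorname{sign}\langle\gamma_i,v_l\rangle\,\gamma_i,$$

with $\operatorname{sign}0=1$. Then $\mathbb EX_{li}=v_l$. Using independent Rademacher signs $\sigma_{ji}$, shared by all tasks, define $A_0=\{1,\dots,2^J\}$ and $A_{j+1}=\{i\in A_j:\sigma_{ji}=-1\}$. The averages $v_l^j=2^{j-J}\sum_{i\in A_j}X_{li}$ satisfy

$$v_l^j-v_l^{j+1}=2^{j-J}\sum_{i\in A_j}\sigma_{ji}X_{li}. \tag{6}$$

For $j<J$, condition on $A_j$ and write $r=|A_j|$. If $r\ge1$, the vector

$$w_l^j=r^{-1/2}\sum_{i\in A_j}\sigma_{ji}\operatorname{sign}\langle\gamma_i,v_l\rangle\,\gamma_i$$

is standard Gaussian, because for fixed $l$ its signs are uniform and independent of the $\gamma_i$.

For given $\gamma,\sigma$, let $I_j$ be the information about $B$ in $(\sqrt{s/r}\,B_lw_l^j+\xi_{lj})_l$, with $I_j=0$ if $r=0$. Lemma 8 and (5) give $\mathbb EI_j\le CkL$. Let $I_J$ be the information in $(\sqrt s\,B_l\gamma_i+\xi'_{li})_{l\le m,\,i\in A_J}$. Since $\mathbb E|A_J|=1$, (5) with $r=1$ gives $\mathbb EI_J\le CkL$. Finally, put $\Delta=\mathbb E_B\sum_l|B_l(v_l-v_l^0)|^2$. Then $\mathbb E\Delta\le\frac\pi2N2^{-J}\le2k$.

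The sequence $2^{j-J}|A_j|$ is a nonnegative martingale starting at $1$. By Doob's inequality it stays at most $2$ with probability at least $1/2$. So we can fix $\gamma,\sigma$ for which this happens and $\Delta+\sum_jI_j\le CkL^2$.

By (6), $B_lv_l^0$ is now a linear combination of the noiseless observations above. Each of the $J+1$ levels contributes at most $9/s$ to the sum of the squared coefficients. Taking the same combination of the noisy observations, and adding independent noise, produces $(B_lv_l^0+\xi_l)_l$. Its information about $B$ is therefore at most $\sum_jI_j$. The observation $(B_l(v_l-v_l^0)+\xi_l'')_l$ has information at most $\Delta/2$. Adding the two observations proves (4).

Suppose now that $\mathcal F^{\mathbf v}$ contains $q$ points with $N\|f-f'\|^2>16\ln(2q)$ for all distinct pairs. This remains true after truncating their operators to the first $p$ coordinates, for large $p$. From the observation in (4), the nearest-point rule identifies a uniformly chosen point with error probability at most $q\,e^{-\ln(2q)}=1/2$. Fano's inequality and (4) give $\ln q\le C_0kL^2$ for a universal $C_0$.

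No such points exist, then, for $q=\lfloor\exp(C_0kL^2)\rfloor+1$. A maximal set with this separation has fewer than $q$ elements, and is a net of $\mathcal F^{\mathbf v}$ with squared radius at most $C\varepsilon L^2$. Lemma 2 gives $\mathcal E(\mathcal F^{\mathbf v})\le C\varepsilon L^2$. □

**Corollary 10.** *With $\varepsilon=\max(\varepsilon_{\rm head},\varepsilon_{\rm grp})$, we have $\varepsilon\le\mathcal E(\mathcal F)\le C\varepsilon\ln^3(e/\varepsilon)$.*

*Proof.* Apply Theorems 5 and 9, using that $L$ is decreasing and that $xL(x)^2\le2yL(y)^2$ for $x\le y\le1$. □

By Lemma 3(a), the first of these two quantities is a function of covariance spectra. The second involves no unknown heads. Here is a nonlinear class for which both can be computed.

**Corollary 11.** *Let every $P_l$ be uniform on $[0,1]^p$ with $p\ge2$, and let $\Phi$ be the set of all $1$-Lipschitz maps into the unit ball of $H$. Up to constants depending on $p$ and a power of $\ln(2N)$, the risk $\mathcal E(\mathcal F)$ equals*

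$$n^{-\frac{2p+2}{3p+2}}+(mn)^{-\frac2{p+2}} .$$

*Proof.* In this proof constants depend on $p$. Let $\Sigma=\mathbb E[\varphi\otimes\varphi]$. Approximating $\varphi$ by constants on at most $j$ cubes gives $\tau_{j+1}(\Sigma)\le Cj^{-2/p}$, so $\lambda_{2j}(\Sigma)\le Cj^{-1-2/p}$. Since $\lambda_{j+1}(T^*T)\le1/j$, we get $\lambda_{3j}(M_l)\le Cnj^{-2-2/p}$.

Conversely, let the coordinates of $\varphi$ be $j$ disjoint bumps of height and width $cj^{-1/p}$, and let $T$ be $j^{-1/2}$ times the projection onto these coordinates. Then $\lambda_j(M_l)\ge cnj^{-2-2/p}$. By Lemma 3(a), $\varepsilon_{\rm head}$ has the order of the first term.

A single group is Lipschitz regression with $N$ examples. Lemma 1(a) with the same bumps gives $\varepsilon_{\rm grp}\ge cN^{-2/(p+2)}$.

For the upper bound, let group $i$ hold a fraction $\pi_i$ of the tasks. Its predictor is $|u_i|g_i$, where $g_i$ is $1$-Lipschitz and bounded by $1$. The weights $s_i=|u_i|\sqrt{\pi_i}$ sum to at most $1$. Rounding them down to multiples of $\delta^2$ costs squared error at most $\delta^2$. Only groups with $\pi_i\ge\delta^4$ survive, so there are at most $(1+\delta^{-4})^{1/\delta^2}$ outcomes. Covering each surviving $g_i$ at radius $\delta/\sqrt{s_i}$ costs squared error at most $\delta^2$, and log-cardinality at most $C\delta^{-p}\sum_is_i^{p/2}\le C\delta^{-p}$. Apply Lemma 2 with $\delta=N^{-1/(p+2)}$. □

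We finish with the linear model, in which $\mathcal X$ is the unit ball of $H$ and $\Phi=\{\mathrm{id}\}$. Put $S_l=n\,\mathbb E[x^l\otimes x^l]$. Let $S_l\wedge q$ be $S_l$ with each eigenvalue $\lambda$ replaced by $\min(\lambda,q)$, and let $\bar S_q=\sum_l(S_l\wedge q)$. Define

$$\psi(M)=\min_{d\ge1}\Big(d-1+\frac{\tau_d(M)}d\Big),\qquad a=\sup_{\|T\|_{HS}\le1}\ \sum_{l=1}^m\psi(T^*S_lT),$$

$$b=\min\Big\{q\in\{1,2,\dots\}:\ \sum_{j\le q}\lambda_j(\bar S_q)<q^2\Big\}.$$

Thus $b$ is found by clipping the covariances, adding them, and summing the leading eigenvalues. The objective defining $a$ is a concave function of $TT^*$.

**Theorem 12.** *In the linear model, let $\varepsilon=\max(\varepsilon_{\rm head},\varepsilon_{\rm grp},1/N)$. For all $P_1,\dots,P_m$,*

$$\varepsilon\ \le\ \max\big(\mathcal E(\mathcal F),1/N\big)\ \le\ C\,\frac{a+b}{N}\ \le\ C'\varepsilon\sqrt{\ln(e/\varepsilon)},$$

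*with universal $C,C'$. The risk bound $C(a+b)/N$ is attained by empirical risk minimization over a finite-dimensional convex subclass of $\mathcal F$ that depends only on $S_1,\dots,S_m$.*

*Proof.* The first inequality is inclusion. Appendix A constructs the subclass and proves the second. For the third, put $k=N\varepsilon\ge1$. We show that $a$ and $b$ are each at most $Ck\sqrt L$.

Fix $T$, so that $M_l=T^*S_lT$, and use the notation of (1). For an active task, the choice $d=\lceil\sqrt J\rceil d_l$ gives $\psi(M_l)\le\sqrt J(2d_l+\beta_l)$. An idle task has $\operatorname{tr}M_l\le J$. The choices $d=1$ and $d=\lceil\sqrt J\rceil$ then give $\psi(M_l)\le2\sqrt J\min(1,\operatorname{tr}M_l)$. Sum over $l$, using (1) for the active tasks and Lemma 3(b) with $\mathcal D=\{1\}$ for the idle ones. This gives $a\le Ck\sqrt L$.

For a partition of the tasks into groups $\Lambda$, consider the operator $\bigoplus_\Lambda\sum_{l\in\Lambda}S_l$. Lemma 1(a), applied to its leading eigenvectors as in Lemma 3(a), shows that its value of $h$ is at most $Ck$. So there is a positive integer $\kappa\le Ck$ such that

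$$\text{for every partition, this operator has fewer than $\kappa$ eigenvalues}\ \ge\kappa. \tag{7}$$

We claim that $\lambda:=\lambda_j(\bar S_\kappa)\le\max(2\kappa,24\kappa^2/j)$ for every $j$. Suppose $\lambda>2\kappa$. Choose a contraction $U:\mathbb R^j\to H$ with $U^*\bar S_\kappa U=\lambda\,\mathrm{Id}$, and put $W_l=U^*(S_l\wedge\kappa)U$. Assign the tasks independently and uniformly to $r=\lfloor\lambda/(2\kappa)\rfloor$ groups, and put $\mu=\lambda/r\ge2\kappa$. Since $\|W_l\|\le\kappa$, the sum $W$ of the $W_l$ over any one group satisfies

$$\mathbb E\operatorname{tr}W=j\mu,\qquad\mathbb E\operatorname{tr}W^2\le j\mu^2+j\kappa\mu\le\tfrac32j\mu^2 .$$

By the Paley-Zygmund inequality, a uniformly chosen eigenvalue of $W$ is at least $\mu/2\ge\kappa$ with probability at least $1/6$. Some partition therefore gives at least $rj/6$ such eigenvalues in total. The eigenvalues of $\sum_{l\in\Lambda}S_l$ dominate those of $\sum_{l\in\Lambda}W_l$, so (7) gives $rj/6<\kappa$. As $r\ge\lambda/(4\kappa)$, the claim follows.

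For $q\ge\kappa$, (7) for the partition into singletons shows that the positive operator $\bar S_q-\bar S_\kappa$ has trace at most $\kappa q$. Hence

$$\sum_{j\le q}\lambda_j(\bar S_q)\le3\kappa q+24\kappa^2(1+\ln q),$$

and so $b\le C\kappa\sqrt{\ln(2\kappa)}$. If $k^2<N$, then $k<1/\varepsilon$, and this is at most $Ck\sqrt L$. If $k^2\ge N$, then $\operatorname{tr}\bar S_q\le N$ gives $b\le\sqrt N+1\le2k$. □

The formula depends on how the covariances are aligned, and it has to. Let $m\ge n$. If every $x^l$ is uniform on $\{\pm e_1\}$, then $a=m$ and $b\le m+1$. If instead $x^l$ is uniform on $\{\pm e_l\}$, then $a=n$ and $b\le n+1$. By Theorem 12 and Lemma 3(a), the minimax risks have order $1/n$ and $1/m$ respectively. Yet the individual spectra agree, and in both cases the product-space operator of [16, Lemma 6] has the single nonzero eigenvalue $1/m$, with multiplicity $m$. So these spectra cannot determine the minimax risk.

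We do not know whether the logarithms in Theorems 9 and 12 can be removed.

## Appendix A

We prove the risk bound of Theorem 12. The subclass is obtained by discarding some input directions and some tasks. Put $k=a+b\ge1$ and $A_l=S_l^{1/2}$.

*Discarding directions.* The operators $S_l$ together have fewer than $b$ eigenvalues $\ge b$. Otherwise $\bar S_b$ would dominate a positive operator of rank at most $b$ and trace $b^2$, contrary to the definition of $b$. That definition also gives $\lambda_b(\bar S_b)<b$.

Let $\Pi$ project onto the span of the eigenvectors for these large eigenvalues and the leading $b$ eigenvectors of $\bar S_b$. On the kernel of $\Pi$, the quadratic forms of $S_l$ and $S_l\wedge b$ agree. Hence

$$\operatorname{rank}\Pi\le2b,\qquad\Big\|\sum_l\Pi^\perp S_l\Pi^\perp\Big\|\le b,\qquad\operatorname{tr}(\Pi\bar S_b)\le2b^2. \tag{8}$$

*Discarding tasks.* Let $\mathcal K$ be the compact convex set of operators $D=\Pi D\Pi\succeq0$ with $\operatorname{tr}D\le1$. For $D\in\mathcal K$,

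$$\psi(D^{1/2}S_lD^{1/2})=\inf_E\Big(\operatorname{rank}E+\frac{\operatorname{tr}(DA_lE^\perp A_l)}{\operatorname{rank}E+1}\Big),$$

where $E$ ranges over orthogonal projections of finite rank. The sum over $l$ is at most $a$, and the expression in brackets is affine in $D$. By the minimax theorem, there are random projections $E_l$, taking finitely many values, such that

$$\sum_l\mathbb E\operatorname{rank}E_l+\Big\|\sum_l\Pi A_l\,\mathbb E\Big[\frac{E_l^\perp}{\operatorname{rank}E_l+1}\Big]A_l\Pi\Big\|\le a+1\le k .$$

Put $j_l=\lfloor2\,\mathbb E\operatorname{rank}E_l\rfloor$. The event $\operatorname{rank}E_l\le j_l$ has probability at least $1/2$. The conditional mean of $E_l$ on this event has trace at most $j_l$, and so has at most $2j_l$ eigenvalues above $1/2$. Let $Q_l$ project onto the orthogonal complement of their eigenvectors and of the eigenvectors of $S_l$ with eigenvalue $\ge b$. Then

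$$\mathbb E\Big[\frac{E_l^\perp}{\operatorname{rank}E_l+1}\Big]\succeq\frac{Q_l}{4(j_l+1)},\qquad A_lQ_lA_l\preceq S_l\wedge b .$$

If $j_l=0$, the expectation on the left is at least $\frac12\mathrm{Id}$. With $\Lambda=\{l:j_l\ge1\}$, it follows that

$$\Big\|\sum_{l\notin\Lambda}\Pi S_l\Pi\Big\|\le2k,\qquad\sum_l\operatorname{rank}Q_l^\perp\le5k, \tag{9}$$

$$\sum_{l\in\Lambda}(j_l+1)\le4k,\qquad\Big\|\sum_{l\in\Lambda}\frac{\Pi A_lQ_lA_l\Pi}{j_l+1}\Big\|\le4k. \tag{10}$$

Let $\mathcal F'$ consist of the tuples $(\langle\cdot,u_l\rangle)_l$ with $u_l=\Pi Tv_l$ for $l\in\Lambda$ and $u_l=0$ otherwise. Equivalently, $u_l=0$ off $\Lambda$, and there is a $D\in\mathcal K$ with $u_l\otimes u_l\preceq D$ for all $l$. So $\mathcal F'$ is compact, convex and symmetric. Since $Tv_l\otimes Tv_l\preceq TT^*$, (8) and (9) give, for every $\eta\in\mathcal F$,

$$\min_{f\in\mathcal F'}\|f-\eta\|^2\le(2b+4k)/N. \tag{11}$$

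*The local Rademacher average.* Let $z_l=\sum_i\sigma_i^lx_i^l$, with signs that are independent across both examples and tasks. We show that

$$\mathbb E\sup\Big\{\sum_l\langle z_l,u_l\rangle:\ f=(\langle\cdot,u_l\rangle)_l\in\mathcal F',\ \|f\|^2\le r\Big\}\le\sqrt{5kNr}+Ck. \tag{12}$$

As in [12, 20], we treat a low-dimensional part separately. Since $\mathbb E\langle z_l,u\rangle^2=|A_lu|^2$, the map $A_lu\mapsto\langle z_l,u\rangle$ extends to a linear contraction $\zeta_l$ from $H$ to the square integrable functions of $z_l$. Write

$$\langle z_l,u_l\rangle=\zeta_l(Q_l^\perp A_lu_l)+\zeta_l(Q_lA_lu_l).$$

We have $\sum_l|A_lu_l|^2\le Nr$. By the Cauchy-Schwarz inequality and (9), the first terms contribute at most $\sqrt{5kNr}$.

The second terms equal $\langle z_l',u_l\rangle$, for independent random vectors $z_l'$ in the range of $\Pi$ whose second moment operators satisfy $S_l'\preceq\Pi A_lQ_lA_l\Pi$. Let $\gamma$ be a standard Gaussian sequence. The averaging argument behind the little Grothendieck inequality gives

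$$\sum_{l\in\Lambda}\langle z_l',Tv_l\rangle\le\sum_{l\in\Lambda}|T^*z_l'|=\sqrt{\frac\pi2}\ \mathbb E_\gamma\sum_{l\in\Lambda}|\langle z_l',T\gamma\rangle|\le\sqrt{\frac\pi2}\ \sup_{|u|\le1}\sum_{l\in\Lambda}|\langle z_l',u\rangle| .$$

By symmetrization and contraction [7], the expectation of the last supremum is at most

$$\sup_{|u|\le1}\sum_{l\in\Lambda}\langle S_l'u,u\rangle^{1/2}+2\Big(\sum_{l\in\Lambda}\operatorname{tr}S_l'\Big)^{1/2}\le4k+2\sqrt2\,b .$$

Here we used the Cauchy-Schwarz inequality with (10) for the first term, and (8) for the second. This proves (12).

*The excess risk.* Let $f^*$ and $\hat f$ minimize $R$ and $\hat R$ over $\mathcal F'$, and put

$$Z_r=\sup\big\{|(R-\hat R)(f)-(R-\hat R)(f^*)|:\ f\in\mathcal F',\ \|f-f^*\|^2\le r\big\}.$$

Suppose $R(\hat f)-R(f^*)\ge r$. Some $f$ on the segment from $f^*$ to $\hat f$ then has $R(f)-R(f^*)=r$. By convexity, $\hat R(f)\le\hat R(f^*)$ and $\|f-f^*\|^2\le r$ (the latter is [16, Lemma 2] for the square loss). Thus $Z_r\ge r$.

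The loss is $4$-Lipschitz on $[-1,1]$, and $(f-f^*)/2\in\mathcal F'$. So symmetrization, contraction and (12) give $\mathbb EZ_r\le C(\sqrt{rk/N}+k/N)$.

The variable $Z_r$ is a supremum of averages of $N$ independent, centered, uniformly bounded terms, whose variances average at most $16r$. For such a supremum, Talagrand's inequality in the form of [8] states that

$$Z_r\le2\,\mathbb EZ_r+C\sqrt{rx/N}+Cx/N$$

with probability at least $1-e^{-x}$. For $r=C_1(k+x)/N$ with a large universal $C_1$, the right side is less than $r$. Integrating over $x$ gives $\mathbb ER(\hat f)-R(f^*)\le Ck/N$. With (11), this yields

$$\sup_{\eta\in\mathcal F}\mathbb E\|\hat f-\eta\|^2\le C\,\frac{a+b}{mn}.$$
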